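\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\EE{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cM{\mathcal{M}}
\def\Div{\mathop{\rm div}}
\def\Exc{{\rm Exc}}
\def\e{\epsilon}

\title{Optimal Partitions for Piecewise Constant\\ Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega=(0,1)^d$ with $d\ge2$. We study how accurately the K-functional
\[K(f,t):=\min_u~\{\tfrac12\|f-u\|_{L_2}^2+t|u|_{\BV}\}\]
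is computed when $u$ is required to be constant on the cells of a partition that is chosen before $f$ is known. For $\|f\|_{L_\infty}\le1$ and $0<t\le t_0(d)$, we prove that the smallest worst-case error over all partitions into $N$ measurable sets has the exact order
\[\min\{1,\,(tN^{1/d})^{-2/(d+1)}\}.\]
This order is attained by an explicit arrangement of hyperplanes. The lower bound makes no assumption on the shape or the connectedness of the cells. For the $L_2$ error of the minimizer we prove upper and lower bounds which do not match, but which show that no choice of partitions reaches the rate of best approximation.
\end{abstract}

\section{Introduction: The Choice of the Partition}
A standard way to denoise an image $f$ is to split it into a function of bounded variation and a remainder that is small in $L_2$. On $\Omega:=(0,1)^d$, $d\ge2$, the Rudin-Osher-Fatemi model \cite{ROF} does this by minimizing
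\[T(u):=\tfrac12\|f-u\|_{L_2}^2+t|u|_{\BV},\]
where $|u|_{\BV}$ is the isotropic total variation, equal to $+\infty$ outside $\BV(\Omega)$. We write $u_t$ for the minimizer and $K(f,t):=T(u_t)$.

Since $u_t$ may jump, piecewise constants are a natural trial space. Let $\cP$ be a partition of $\Omega$, up to a null set, into finitely many measurable {\em cells}, and let $V(\cP)$ be the space of functions that are constant on each cell. Put
\begin{equation}\label{KP}
K_{\cP}(f,t):=\min_{u\in V(\cP)}T(u),
\end{equation}
and call the minimizer $u_{t,\cP}$. For polyhedral cells, (\ref{KP}) is an $\ell_1$-regularized problem on a graph and can be solved exactly by network flows. Strong convexity gives
\begin{equation}\label{strong}
\tfrac12\|u_{t,\cP}-u_t\|_{L_2}^2\le K_{\cP}(f,t)-K(f,t).
\end{equation}

Wang \cite{Wang} uses this scheme on dyadic cubes, and Theorem 7.1 of \cite{Wang} states that it converges. For $d\ge2$ that statement fails, because a staircase of cubes has more area than the oblique plane it approximates. The obstruction is known \cite{BL,Bartels}, and we recall it in Example \ref{ex:cubes}. Other partitions avoid it. Radin and Sadun \cite{RS} showed that paths in the pinwheel tiling have asymptotically Euclidean length. Sullivan \cite{Sullivan} approximated hypersurfaces, with nearly the same area, in the complex cut out by many families of parallel hyperplanes. To our knowledge, the number of cells needed for a given accuracy in (\ref{KP}) has not been determined.

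We consider two problems:
\begin{description}
\item[(i)~] Construct partitions for which (\ref{KP}) converges at an explicit rate for all bounded data.
\item[(ii)] Find the best accuracy that a partition with $N$ cells can guarantee, that is, the order of
\[e_N(t):=\inf_{\#\cP\le N}~\sup_{\|f\|_{L_\infty}\le1}~\{K_{\cP}(f,t)-K(f,t)\}.\]
\end{description}
Our main result, Theorem \ref{th:main}, is that
\[e_N(t)\asymp\min\{1,\,(tN^{1/d})^{-2/(d+1)}\}\qquad\mbox{for }N\ge1,~0<t\le t_0(d),\]
with constants depending only on $d$. For fixed small $t$ the optimal rate is thus $N^{-1/3}$ in the plane and $N^{-1/6}$ in three dimensions.

The paper is arranged as follows:
\begin{description}
\item[Section 2:] Known facts on $\BV$ functions and almost minimal sets.
\item[Section 3:] Problem (i). We define the partitions and approximate the level sets of $u_t$ by unions of cells. The argument includes $d\ge8$, where these sets may be singular.
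\item[Section 4:] The lower bound. We show that a partition which approximates half-spaces well, in both area and volume, must have many small cells.
\item[Section 5:] The answer to problem (ii), and bounds for the $L_2$ error.
\end{description}

\section{The Space $\BV$ and Almost Minimal Sets}
We use the following notation:
\begin{itemize}
\item $c,C$: positive constants that depend only on $d$.
\item $B(x,\rho)$: an open ball, with $B_\rho:=B(0,\rho)$.
\item $|E|$ and $H^s(E)$: Lebesgue and Hausdorff measure.
\item $P(E;O):=|D\chi_E|(O)$: the perimeter of $E$ in $O$.
\item $\partial^*E$ and $\nu_E$: the reduced boundary and the outer unit normal, so that $D\chi_E=-\nu_E\,H^{d-1}|_{\partial^*E}$.
\end{itemize}

\begin{theorem}[Coarea Formula]
For a $\BV$ function $u$ we have, as measures,
\[|Du|=\int_\R|D\chi_{\{u>s\}}|~ds,\qquad Du=\int_\R D\chi_{\{u>s\}}~ds.\]
\end{theorem}
\begin{proof}
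See Theorem 3.40 in \cite{AFP}.
\end{proof}

\begin{theorem}[Lipschitz Truncation]\label{th:trunc}
Let $B$ be a ball in $\R^n$ and $g\in\BV(B;\R^k)$, where $n,k\le d$. For each $\lambda>0$, the function $g$ is $\lambda$-Lipschitz outside a subset of $B$ of measure at most $C|Dg|(B)/\lambda$.
\end{theorem}
\begin{proof}
Subtract the mean, extend to $\R^n$, and use Theorem 5.34 in \cite{AFP}.
\end{proof}

\begin{definition}[Almost Minimal Sets]
$\cM$ is the class of closed sets $E\subset\R^d$ of locally finite perimeter such that $\partial E$ is the support of $|D\chi_E|$ and
\begin{equation}\label{almost}
P(E;B)\le P(F;B)+2|E\triangle F|
\end{equation}
whenever $B$ is a ball of radius less than $1/2$ and $E\triangle F\subset\subset B$.
\end{definition}
Any set satisfying (\ref{almost}) agrees with a member of $\cM$ up to a null set. The class $\cM$ is preserved by translations and by dilations with factor at least $1$.

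\begin{theorem}\label{th:reg}~
\begin{enumerate}
\item If $E\in\cM$, $x\in\partial E$ and $\rho<1/2$, then $P(E;B(x,\rho))\ge c\rho^{d-1}$.
\item Every sequence in $\cM$ has a subsequence $E_j$ converging in $L_{1,\rm loc}$ to some $E\in\cM$. All limit points of sequences $x_j\in\partial E_j$ then lie in $\partial E$.
\item For $E\in\cM$, the singular set $\partial E\setminus\partial^*E$ is closed. It is empty if $d\le7$. If $d\ge8$, it is $H^s$-null for all $s>d-8$.
\item Let $E_j\to E$ as in part 2 and $x\in\partial^*E$. There is an open cylinder centered at $x$ in which, for all large $j$, $E_j$ is the subgraph of a function $\phi_j$. The $\phi_j$ are bounded in $C^1$ and in $W^2(L_d)$ on the base of the cylinder.
\end{enumerate}
\end{theorem}
\begin{proof}
For parts 1--3, see Proposition 21.13 and Theorems 21.11, 21.14, 26.5 and 28.1 in \cite{Maggi}. Continuity of the excess and small-excess regularity (Proposition 22.6 and Theorem 26.3 there) give part 4 with a bound in $C^{1,1/4}$. Varying the graph in (\ref{almost}) shows that the distribution $\Div(\nabla\phi_j/\sqrt{1+|\nabla\phi_j|^2})$ is a function bounded by $2$. Difference quotients give $\phi_j\in W^2(L_2)$ locally. Hence $\phi_j$ solves a linear elliptic equation with bounded right side and uniformly H\"older coefficients. Interior $L_p$ regularity (Theorem 9.11 and Lemma 9.16 in \cite{GT}) gives the bound in $W^2(L_d)$ on a smaller base.
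\end{proof}

\section{Approximation on Hyperplane Partitions}
\subsection{Definition of the Partitions}
\begin{definition}
For positive integers $m$ and $L$, let $\cP(m,L)$ be the partition of $\Omega$ into the convex cells cut out by the hyperplanes
\begin{equation}\label{planes}
k\cdot x=\frac{j}{mL},\qquad j\in\Z,\quad k\in\Z^d,\quad|k|_\infty=m.
\end{equation}
Let $\Theta_m$ be the set of their unit normals $k/|k|$.
\end{definition}
For each $k$, consecutive hyperplanes are at distance at most $1/(Lm^2)$. The family (\ref{planes}) contains the coordinate grid with this spacing, and it is invariant under reflection in each face of $\Omega$. At most $CLm^{d+1}$ of the hyperplanes meet $\Omega$. Since $M$ hyperplanes cut out at most $(M+1)^d$ cells,
\begin{equation}\label{count}
\#\cP(m,L)\le(C_0Lm^{d+1})^d
\end{equation}
with $C_0=C_0(d)$. Finally, every unit vector $\nu$ is within $\sqrt d/m$ of $\Theta_m$, as one sees by rounding the coordinates of $m\nu/|\nu|_\infty$.

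\subsection{Flatness of Almost Minimal Sets}
In this section we fix $R:=10\sqrt d$ and $A:=5R$.

\begin{definition}
For $E\in\cM$ and $x\in\partial E$, let $\beta_E(x,\rho)$ be the least $\beta\in[0,1]$ for which some unit vector $\nu$ has the following property for all $y\in B(x,\rho)$:
\begin{equation}\label{flat}
(y-x)\cdot\nu<-\beta\rho~\Rightarrow~y\in E,\qquad(y-x)\cdot\nu>\beta\rho~\Rightarrow~y\notin E.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:flat}
Let $E\in\cM$ and $0<\rho\le1$. If $X\subset\partial E\cap\bar B_1$ is $\rho/A$-separated, then
\[\sum_{x\in X}\beta_E(x,\rho)^2\rho^{d-3}\le C.\]
\end{lemma}
\begin{proof}
Let $S(E,\rho)$ be the supremum of the sum over all such $X$, and put
\[S^*(\rho):=\sup~\{S(E,\rho'):E\in\cM,~\rho\le\rho'\le1\}.\]
This is finite for each $\rho>0$, because $\#X\le C\rho^{-d}$. Suppose that $S^*$ is unbounded. Then there are $E_j\in\cM$ and $\rho_j\to0$ with
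\[S(E_j,\rho_j)\ge\tfrac12S^*(\rho_j)\to\infty.\]
By Theorem \ref{th:reg} we may assume that $E_j\to E\in\cM$.

Cover the singular points of $E$ in $\bar B_1$ by finitely many balls $B(y_i,s_i)$ with $s_i<1$ and $\sum_is_i^{d-3}\le1/4$. No balls are needed if $d\le7$. The rest of $\partial E\cap\bar B_1$ is a compact subset of $\partial^*E$. Cover it by finitely many cylinders, each obtained by halving a cylinder from part 4 of Theorem \ref{th:reg}. For large $j$, these balls and cylinders cover $\partial E_j\cap\bar B_1$.

Let $X$ be admissible for $S(E_j,\rho_j)$, with $j$ so large that $\rho_j\le s_i$ for all $i$. Since $(E_j-y_i)/s_i\in\cM$, the points of $X$ in $B(y_i,s_i)$ contribute at most $s_i^{d-3}S^*(\rho_j)$ to the sum.

Now let $x=(x',\phi_j(x'))\in X$ lie in one of the cylinders, and let $D_x\subset\R^{d-1}$ be the ball of radius $\rho_j$ about $x'$. Using the tangent plane at $x$ in (\ref{flat}), and then Morrey's inequality, we get
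\[\beta_{E_j}(x,\rho_j)\le\sup_{D_x}|\nabla\phi_j-\nabla\phi_j(x')|\le C\rho_ja_x,\qquad a_x^d:=\rho_j^{1-d}\int_{D_x}|D^2\phi_j|^d.\]
As $a_x^2\le1+a_x^d$, the contribution of $x$ is at most $C\int_{D_x}(1+|D^2\phi_j|^d)$. The $\phi_j$ are uniformly Lipschitz, so the overlap of the balls $D_x$ is bounded independently of $j$. The cylinders therefore contribute at most a number $C'$ that does not depend on $j$.

We obtain $\frac12S^*(\rho_j)\le\frac14S^*(\rho_j)+C'$ for all large $j$, a contradiction.
\end{proof}
\begin{remark}
The numbers $\beta_E$ are a variant of those of Jones \cite{Jones}. Integral curvature bounds across the singular set were proved for area minimizers by Cheeger and Naber \cite{CN}. Lemma \ref{lem:flat} is an estimate of the same kind, proved by a standard compactness and covering argument.
\end{remark}

\subsection{Approximation of the Level Sets}
We rescale by the factor $L$ and work on the torus $\T:=\R^d/(2L\Z)^d$. The hyperplanes (\ref{planes}) become $k\cdot x\in m^{-1}\Z$. We call them {\em mesh hyperplanes}. They cut $\T$ into finitely many cells.

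\begin{lemma}\label{lem:sets}
Let $m\ge4A$, and let $E\subset\T$ be a set whose periodic lift belongs to $\cM$. There is a set $F$, equal to a union of cells up to a null set, such that
\begin{equation}\label{sets}
P(F;\T)\le(1+Cm^{-2})P(E;\T),\qquad|E\triangle F|\le Cm^{-2}P(E;\T).
\end{equation}
\end{lemma}
\begin{proof}
If $\partial E$ is empty, take $F=E$. Otherwise, put $\rho:=1/(4m)$ and $r:=\rho/A$, and let $\{x_i\}$ be a maximal $r$-separated subset of $\partial E$. The balls $B(x_i,r)$ cover $\partial E$. Let $\nu_i$ be an optimal vector in (\ref{flat}) for $B(x_i,\rho)$, and set
\[b_i:=A\beta_E(x_i,\rho)+4A/m.\]
Then (\ref{flat}) holds with $b_ir$ in place of $\beta\rho$. Moreover, $b_ir\ge m^{-2}$ and $b_i\ge4\sqrt d/m$.

By part 1 of Theorem \ref{th:reg}, there are at most $Cr^{1-d}P(E;\T)$ points $x_i$, and $\partial E$ is covered by at most $CP(E;\T)$ balls of radius $1/2$. Applying Lemma \ref{lem:flat} in each of these balls gives
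\begin{equation}\label{bsum}
\sum_ib_i^2r^{d-1}\le Cm^{-2}P(E;\T).
\end{equation}

{\em Step 1.} We construct closed convex sets $G_i\subset\bar B(x_i,Rr)$ such that:
\begin{description}
\item[(a)] $\partial E\cap B(x_i,r)$ lies in the interior of $G_i$.
\item[(b)] $\partial G_i\setminus E$ lies in mesh hyperplanes, and $|\nu_{G_i}-\nu_i|\le8b_i$ holds $H^{d-1}$-a.e. on it.
\item[(c)] $|G_i\setminus E|\le Cb_ir^d$.
\end{description}
If $b_i>1/4$, let $G_i$ be the smallest coordinate box with vertices in $m^{-2}\Z^d$ that contains $B(x_i,r)$. Since $m^{-2}\le r$, it lies in $x_i+[-2r,2r]^d$, and (a)--(c) are immediate.

Suppose that $b:=b_i\le1/4$. For every $\theta\in\Theta_m$ with $|\theta-\nu_i|\le2b$, choose $a_\theta\in[4br,5br]$ such that $\{y:(y-x_i)\cdot\theta=a_\theta\}$ is a mesh hyperplane. This is possible because $br\ge m^{-2}$. Define
\[G_i:=\{y\in\bar B(x_i,Rr):(y-x_i)\cdot\theta\le a_\theta\mbox{ for all these }\theta\}.\]
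If $y\in\partial E\cap B(x_i,r)$, then $(y-x_i)\cdot\theta\le br+2br$, which proves (a).

Let $y\in G_i\setminus E$ and write $w:=y-x_i=s\nu_i+s'e$, where $s'\ge0$ and $e$ is a unit vector orthogonal to $\nu_i$. By (\ref{flat}), $s\ge-br$. Choose $\theta\in\Theta_m$ within $b/4$ of $\nu_i\cos b+e\sin b$. Then $|\theta-\nu_i|\le2b$. Using $s'\ge|w|-|s|$ and $b\le1/4$, we find
\[5br\ge w\cdot\theta\ge s\cos b-|s|\sin b+(\sin b-\tfrac b4)|w|\ge\tfrac7{10}(s_++b|w|)-\tfrac54br.\]
Hence $|w|<9r$ and $|s|\le9br$, which proves (c). It also shows that $y$ is not on the sphere $\partial B(x_i,Rr)$, which proves (b).

{\em Step 2.} Put $F:=E\cup\bigcup_iG_i$. By (a), $E$ lies in the interior of $F$, so $\partial F\subset\bigcup_i(\partial G_i\setminus E)$. By (b), $\partial F$ meets no open cell. Thus $F$ is a union of cells up to a null set. Since $r\le b_i$, property (c) and (\ref{bsum}) give the second inequality in (\ref{sets}).

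{\em Step 3.} Write $j\sim i$ if $|x_i-x_j|\le4Rr$. Each $i$ has at most $C$ such neighbors. We claim that
\begin{equation}\label{neighbors}
|\nu_i-\nu_j|\le8(b_i+b_j)\qquad\mbox{for }j\sim i.
\end{equation}
Suppose not, and let $w:=\frac r2(\nu_j-\nu_i)/|\nu_j-\nu_i|$. Then $w\cdot\nu_j=-w\cdot\nu_i>2(b_i+b_j)r$. Flatness at $x_i$ gives $x_i+w\in E$. On the other hand, $x_i+w\in B(x_j,\rho)$, and $(x_i-x_j)\cdot\nu_j\ge-b_jr$ because $x_i\in\partial E$. So flatness at $x_j$ gives $x_i+w\notin E$. This proves (\ref{neighbors}).

Choose nonnegative $C/r$-Lipschitz functions $\varphi_j$, supported in $\bar B(x_j,2Rr)$, whose sum is at most $1$ everywhere and equals $1$ on each $\bar B(x_i,Rr)$. Put
\[z:=\sum_j\varphi_j\nu_j,\qquad\bar b_i:=\max_{j\sim i}b_j.\]
Then $|z|\le1$. Almost everywhere on $G_i$,
\[|\Div z|=\Big|\sum_j\nabla\varphi_j\cdot(\nu_j-\nu_i)\Big|\le C\bar b_i/r.\]
Since $G_i\subset F$, we have $\nu_F=\nu_{G_i}$ at $H^{d-1}$-a.e. point of $\partial^*F\cap\partial G_i$. At such a point, (b) and (\ref{neighbors}) give
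\[1-z\cdot\nu_F=\tfrac12\sum_j\varphi_j|\nu_j-\nu_F|^2\le C\bar b_i^2.\]
By convexity, $H^{d-1}(\partial G_i)\le Cr^{d-1}$. The Gauss-Green theorem and (c) now give
\begin{align*}
P(F;\T)&=\int_E\Div z~dx+\int_{F\setminus E}\Div z~dx+\int_{\partial^*F}(1-z\cdot\nu_F)~dH^{d-1}\\
&\le P(E;\T)+C\sum_i\bar b_i^2r^{d-1}.
\end{align*}
As $\sum_i\bar b_i^2\le C\sum_ib_i^2$, the first inequality in (\ref{sets}) follows from (\ref{bsum}).
\end{proof}

\subsection{The Error Estimate}
\begin{theorem}\label{th:upper}
Let $t>0$, let $m,L$ be positive integers, and suppose that $\|f\|_{L_\infty}\le Lt$. Then
\[K(f,t)\le K_{\cP(m,L)}(f,t)\le(1+Cm^{-2})K(f,t).\]
\end{theorem}
\begin{proof}
Write $u:=u_t$ and $a:=\|f\|_{L_\infty}$. Truncation shows that $|u|\le a$. It is enough to find $U\in V(\cP(m,L))$ with $|U|\le a$ and
\begin{equation}\label{U}
|U|_{\BV}\le(1+Cm^{-2})|u|_{\BV},\qquad\|U-u\|_{L_1}\le\frac{C}{Lm^2}|u|_{\BV}.
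\end{equation}
Indeed, we then have
\[T(U)-T(u)\le2a\|U-u\|_{L_1}+Cm^{-2}t|u|_{\BV}\le Cm^{-2}t|u|_{\BV}\le Cm^{-2}K(f,t).\]
If $m<4A$, take for $U$ the averages of $u$ over the grid cubes of side $1/(Lm^2)$. Then $|U|_{\BV}\le C|u|_{\BV}$, and (\ref{U}) follows from Poincar\'e's inequality. Assume from now on that $m\ge4A$.

The function $(f-u)/t$ is a subgradient of $|\cdot|_{\BV}$ at $u$, and it is bounded by $2L$. Hence $|u|_{\BV}\le|w|_{\BV}+2L\|w-u\|_{L_1}$ for all $w\in L_2(\Omega)$. Fix $s\in\R$, and put $E_s:=\{u>s\}$ and $g_h:=h^{-1}\min\{(u-s)_+,h\}$. By the coarea formula,
\[|u|_{\BV}=|u-hg_h|_{\BV}+h|g_h|_{\BV}.\]
Taking $w=u-hg_h+h\chi_F$, dividing by $h$ and letting $h\downarrow0$, we obtain
\begin{equation}\label{level}
P(E_s;\Omega)\le P(F;\Omega)+2L|E_s\triangle F|\qquad\mbox{for all measurable }F\subset\Omega.
\end{equation}

Extend $u(\cdot/L)$ from $(0,L)^d$ to a function $\hat u$ on $\T$ by even reflections, and put $\hat E_s:=\{\hat u>s\}$. This set has no perimeter on the reflecting hyperplanes. Adding the rescaled inequality (\ref{level}) over the $2^d$ copies of the cube, we get
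\[P(\hat E_s;\T)\le P(F;\T)+2|\hat E_s\triangle F|\qquad\mbox{for all measurable }F\subset\T.\]
So Lemma \ref{lem:sets} applies to a representative of $\hat E_s$. Enumerate the finitely many unions of cells, and let $F_s$ be the first one that satisfies (\ref{sets}) for $\hat E_s$. This choice is measurable in $s$. The function
\[\hat U:=-a+\int_{-a}^a\chi_{F_s}~ds\]
is constant on cells and bounded by $a$. The coarea formula gives
\[|D\hat U|(\T)\le(1+Cm^{-2})|D\hat u|(\T),\qquad\|\hat U-\hat u\|_{L_1(\T)}\le Cm^{-2}|D\hat u|(\T).\]
Average $\hat U$ over the $2^d$ sign changes of the coordinates. These preserve $\hat u$ and the mesh, so the average has all the same properties. Restricting it to $(0,L)^d$ and scaling back gives (\ref{U}).
\end{proof}

One nested sequence of partitions serves all data and all $t$.

\begin{corollary}\label{cor:nested}
The partitions $\cP_n:=\cP(2^n,1)$ are nested, and $\#\cP_n\le C2^{nd(d+1)}$. If $t>0$ and $\|f\|_{L_\infty}\le4^nt$, then
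\[K_{\cP_n}(f,t)-K(f,t)\le C\,(1+\|f\|_{L_\infty}/t)\,4^{-n}K(f,t).\]
For every $f\in L_2(\Omega)$ and $t>0$, we have $K_{\cP_n}(f,t)\to K(f,t)$ and $u_{t,\cP_n}\to u_t$ in $L_2$.
\end{corollary}
\begin{proof}
Multiplying $k$ by $2^j$ in (\ref{planes}) shows that $\cP_n$ refines $\cP(2^{n-j},4^j)$ for $0\le j\le n$. In particular it refines $\cP_{n-1}$. For the estimate, apply Theorem \ref{th:upper} with the least $j\ge0$ such that $\|f\|_{L_\infty}\le4^jt$. The functions $\sqrt{2K(\cdot,t)}$ and $\sqrt{2K_{\cP_n}(\cdot,t)}$ are $1$-Lipschitz on $L_2$, being infima of such functions. The last assertion therefore follows from the density of $L_\infty$ in $L_2$ and from (\ref{strong}).
\end{proof}
\begin{remark}
The use of many families of parallel hyperplanes goes back to Sullivan \cite{Sullivan}. What matters in Theorem \ref{th:upper} is the balance between the angular resolution $m^{-1}$ and the spacing $(Lm^2)^{-1}$, which the next section shows to be optimal. For comparison, the bound on the relative excess length of pinwheel paths proved in \cite{Cai} is a negative power of the iterated logarithm of the distance.
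\end{remark}

\section{Lower Bounds for Arbitrary Partitions}
\subsection{Approximation of Half-Spaces}
For a unit vector $\nu$ and $s\in[-1,1]$, let $\Pi_{\nu,s}:=\{x\in B_3:x\cdot\nu<s\}$. For a set $E\subset B_3$ of finite perimeter in $B_3$, define its {\em excess} by
\[\Exc(E,\nu):=\int_{\partial^*E\cap B_3}(1-\nu\cdot\nu_E)~dH^{d-1}.\]
We write $x'$ for the projection of $x$ onto $\nu^\perp$.

\begin{lemma}\label{lem:graph}
Let $0<\eta'\le1$ and $0<\delta'<\e<1$. Suppose that $\Exc(E,\nu)\le\eta'$ and $|E\triangle\Pi_{\nu,s}|\le\delta'$. Then there is a $\sqrt{\eta'}/\e$-Lipschitz function $g$ on $\nu^\perp$ with $|g-s|\le\delta'/\e$, whose subgraph $\tilde E:=\{x:x\cdot\nu<g(x')\}$ satisfies
\[|D(\chi_E-\chi_{\tilde E})|(B_1)\le C(\e+\sqrt{\eta'}/\e).\]
\end{lemma}
\begin{proof}
Assume that $\nu=e_d$. Let $B'$ be the unit ball of $\R^{d-1}$ and $Z:=B'\times(-2,2)$, so that $B_1\subset Z\subset B_3$. We use the slicing theory in Section 3.11 of \cite{AFP}. For a.e. $x'\in B'$, the vertical section $E_{x'}$ of $E\cap Z$ is equivalent to a finite union of intervals with disjoint closures. Let $n_+(x')$ and $n_-(x')$ count their upper and lower endpoints in $(-2,2)$. Then
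\[\int_{B'}n_\pm~dx'=\int_{\partial^*E\cap Z}(e_d\cdot\nu_E)_\pm~dH^{d-1},\qquad n_+\le n_-+1.\]
It follows that $\int n_-\le\eta'$ and $P(E;Z)\le\eta'+\int(n_+-n_-)\le C$. The horizontal part of $\nu_E$ has square at most $2(1-e_d\cdot\nu_E)$. By the Cauchy-Schwarz inequality, the horizontal derivative satisfies
\begin{equation}\label{horizontal}
|D'\chi_E|(Z)\le C\sqrt{\eta'}.
\end{equation}

Put $g_0(x'):=-2+|E_{x'}|$. Then $|Dg_0|(B')\le C\sqrt{\eta'}$ and $\|g_0-s\|_{L_1(B')}\le\delta'$. Wherever $n_-=0$, the section $E_{x'}$ is the interval $(-2,g_0(x'))$. By Theorem \ref{th:trunc}, outside a set of measure $C\e$ the function $g_0$ agrees with a $\sqrt{\eta'}/\e$-Lipschitz function on $\R^{d-1}$. Truncate the latter to $[s-\delta'/\e,s+\delta'/\e]$ and call the result $g$.

By Chebyshev's inequality, the sections of $E$ and $\tilde E$ agree outside a set $W\subset B'$ of measure at most $C\e+\eta'$. Hence
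\[|D_d(\chi_E-\chi_{\tilde E})|(Z)\le\int_W(2n_-+2)~dx'\le C(\e+\eta').\]
The horizontal derivative is controlled by (\ref{horizontal}) and by $|D'\chi_{\tilde E}|(Z)\le C\sqrt{\eta'}/\e$.
\end{proof}

The next theorem is the main step. Adding the approximations of many half-spaces produces a map $\Phi$ that is constant on cells. The errors from different directions are almost orthogonal. As a result, $\Phi$ separates most points at a scale much smaller than the accuracy of any one approximation.

\begin{theorem}\label{th:cells}
There is $\eta_0=\eta_0(d)>0$ with the following property. Let $\cP$ be a finite measurable partition of $B_3$, and let $0<\eta\le\eta_0$ and $0<\delta\le\sqrt\eta$. Put
\[\Gamma(\nu,s):=\min_E~\Big\{\frac{\Exc(E,\nu)}{\eta}+\frac{|E\triangle\Pi_{\nu,s}|}{\delta}\Big\},\]
where $E$ runs over the unions of cells that have finite perimeter in $B_3$. Suppose that the mean of $\Gamma$ over $S^{d-1}\times[-1,1]$ is at most $1$. Then there is a measurable set $X\subset B_{1/2}$ with $|X|\ge\frac12|B_{1/2}|$ such that
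\[{\rm diam}(X\cap I)\le C\delta\eta^{(d-1)/2}\qquad\mbox{for every }I\in\cP.\]
\end{theorem}
\begin{proof}
Let $\e\le1/10$ be a small constant, to be fixed in Step 3. Until then, no constant depends on $\e$. Put $\eta_0:=\e^{12}$ and
\[\kappa:=\frac{\sqrt\eta}{\e^2},\qquad\omega:=\frac{2\delta}{\e^2},\qquad\alpha:=\frac{\kappa}{\e^2},\qquad\tau:=\frac{\omega\alpha^{d-1}}{\e^2}.\]
Then $\alpha\le\e^2$ and $\tau\le\omega\le2\kappa\le2\e^4$.

For $1\le k\le d$, consider the cap $\{\nu\in S^{d-1}:|\nu-e_k|\le1/(4d)\}$. By Chebyshev's inequality, the bound
\begin{equation}\label{gooddir}
\int_{-1}^1\Gamma(\nu,s)~ds\le C
\end{equation}
holds on at least half of each cap. Let $\Sigma_k$ be a maximal $\alpha$-separated set of such directions in the $k$-th cap. Then $\#\Sigma_k\ge c\alpha^{1-d}$.

{\em Step 1: one direction.} Fix $\nu\in\Sigma_k$. Divide $[-1,1]$ into equal intervals of length $h\le\delta$. In the $j$-th interval choose $s_j$ such that $\Gamma(\nu,s_j)$ is at most the mean of $\Gamma(\nu,\cdot)$ over that interval.

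If $\Gamma(\nu,s_j)\le1/\e$, let $E_j$ attain the minimum, and let $\tilde E_j$ be given by Lemma \ref{lem:graph} with $\eta'=\eta/\e^2$ and $\delta'=\delta/\e$. Otherwise put $E_j:=\emptyset$ and $\tilde E_j:=\{x:x\cdot\nu<s_j\}$. By (\ref{gooddir}), the second case occurs for at most $C\e/h$ indices. Define
\[U_\nu:=1-h\sum_j\chi_{E_j},\qquad\tilde U_\nu:=1-h\sum_j\chi_{\tilde E_j}.\]
The function $U_\nu$ is constant on cells. Each $\tilde E_j$ is the subgraph of a $\kappa$-Lipschitz function that stays within $\delta/\e^2$ of $s_j$. Therefore
\begin{equation}\label{Unu}
|D(U_\nu-\tilde U_\nu)|(B_1)\le C\e,\qquad|D\tilde U_\nu|(B_1)\le C,\qquad\sup_{B_1}|\tilde U_\nu-x\cdot\nu|\le\omega.
\end{equation}
Also, $D\tilde U_\nu$ takes its values in the convex cone $\{\xi:|\xi-(\xi\cdot\nu)\nu|\le\kappa\,\xi\cdot\nu\}$.

Let $\psi_\tau$ be a standard even mollifier supported in $B_\tau$. Put $w_\nu:=\tilde U_\nu*\psi_\tau$ and $a_\nu:=\nu\cdot\nabla w_\nu$. On $B_{3/4}$ we have
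\begin{equation}\label{wnu}
|w_\nu-x\cdot\nu|\le\omega,\qquad0\le a_\nu\le1+C\omega/\tau,\qquad|\nabla w_\nu-a_\nu\nu|\le\kappa a_\nu,
\end{equation}
and $\int_{B_{3/4}}|\nabla w_\nu|\le C$.

{\em Step 2: two directions.} Fix $\zeta\in C_0^\infty(B_{3/4})$ with $\zeta\ge0$, $\int\zeta=1$ and $\zeta\ge c$ on $B_{1/2}$. Integration by parts and (\ref{wnu}) give
\begin{equation}\label{mean}
\int\zeta\nabla w_\nu=\nu+O(\omega),\qquad\int\zeta a_\nu=1+O(\omega).
\end{equation}
Together with the upper bound for $a_\nu$, this yields
\begin{equation}\label{diag}
\int\zeta(a_\nu-1)^2\le C(1+\omega/\tau).
\end{equation}

Let $\nu\ne\mu$ belong to $\Sigma_k$. Write $[\xi,\xi']$ for the determinant of the projections of $\xi$ and $\xi'$ onto the plane spanned by $\nu$ and $\mu$. Orient the plane so that $[\nu,\mu]>0$. Then $[\nu,\mu]\ge\alpha/2$. When we integrate by parts, the second derivatives cancel:
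\[\int\zeta\,[\nabla w_\nu-\nu,\nabla w_\mu]=-\int(w_\nu-x\cdot\nu)\,[\nabla\zeta,\nabla w_\mu]=O(\omega).\]
By (\ref{mean}), it follows that $\int\zeta\,[\nabla w_\nu,\nabla w_\mu]=[\nu,\mu]+O(\omega)$. On the other hand, (\ref{wnu}) gives the pointwise bound
\[[\nabla w_\nu,\nabla w_\mu]\ge([\nu,\mu]-3\kappa)\,a_\nu a_\mu.\]
Since $\kappa=\e^2\alpha$ and $\omega\le2\e^2\alpha$, we conclude that
\[\int\zeta a_\nu a_\mu\le\frac{[\nu,\mu]+C\omega}{[\nu,\mu]-3\kappa}\le1+C\e^2.\]
Using (\ref{mean}) again, we get
\begin{equation}\label{offdiag}
\int\zeta(a_\nu-1)(a_\mu-1)\le C\e^2.
\end{equation}

{\em Step 3: all directions.} Within one cap we have $0\le\nu\cdot\mu\le1$. So (\ref{diag}) and (\ref{offdiag}) imply
\begin{equation}\label{variance}
\int\zeta\,\Big|\frac1{\#\Sigma_k}\sum_{\nu\in\Sigma_k}(a_\nu-1)\nu\Big|^2\le C\e^2+C\alpha^{d-1}(1+\omega/\tau)\le C\e^2.
\end{equation}
Let $\Phi:B_3\to\R^d$ be the map whose $k$-th component is the mean of $U_\nu$ over $\nu\in\Sigma_k$. It is constant on cells. Let $M$ be the matrix whose $k$-th row is the mean of the vectors in $\Sigma_k$. Its rows are within $1/(4d)$ of those of the identity, so $|Mx|\ge|x|/2$. Put $\Psi:=\Phi*\psi_\tau$. From (\ref{Unu}), (\ref{wnu}) and (\ref{variance}) we obtain
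\[\int_{B_{1/2}}|\nabla\Psi-M|\le C\e,\qquad\int_{B_{1/2}}|\Phi-\Psi|\le C\tau|D\Phi|(B_1)\le C\tau.\]
By Theorem \ref{th:trunc} and Chebyshev's inequality, there is $X\subset B_{1/2}$ with $|B_{1/2}\setminus X|\le C\e$ on which $\Psi-Mx$ is $\frac14$-Lipschitz and $|\Phi-\Psi|\le\tau/\e$. Now fix $\e=\e(d)$ so that $|X|\ge\frac12|B_{1/2}|$.

If $x,y\in X$ lie in the same cell, then $\Phi(x)=\Phi(y)$, and hence
\[\tfrac14|x-y|\le|\Psi(x)-\Psi(y)|\le2\tau/\e\le C\delta\eta^{(d-1)/2}.\qedhere\]
\end{proof}
\begin{remark}
The second moment estimate (\ref{variance}) is modeled on C\'ordoba's argument for the Kakeya maximal function \cite{Cordoba}. Lemma \ref{lem:graph} follows the usual route to Lipschitz approximation by slicing (compare \cite{DS}). The closest lower bounds we know concern plane networks: in \cite{Bhore}, incidence theorems for tubes bound the size of noncrossing Steiner spanners, with an arbitrarily small loss in the exponent.
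\end{remark}

\subsection{Test Data for $(X,Y)=(L_2(\Omega),\BV(\Omega))$}
We now construct data whose minimizers have a flat edge with a prescribed position and direction. For a unit vector $\nu$, let $\varrho_\nu$ be the distance to the disc $\{x:x\cdot\nu=-5,~|x'|\le3\}$. Fix $\varphi\in C_0^\infty((1,9))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[2,8]$. For $|s|\le1$, put
\[G_{\nu,s}:=\{\varrho_\nu<5+s\},\qquad z_\nu:=\varphi(\varrho_\nu)\nabla\varrho_\nu.\]
The field $z_\nu$ is Lipschitz, satisfies $|z_\nu|\le1$, and is the outer normal on $\partial G_{\nu,s}$. Both its support and $G_{\nu,s}$ lie in $B_{15}$. On $B_3$ we have $\varrho_\nu=x\cdot\nu+5$. Hence $z_\nu=\nu$ there, and $G_{\nu,s}\cap B_3=\Pi_{\nu,s}$.

Choose $C_1=C_1(d)\ge1$ with $\|\Div z_\nu\|_{L_\infty}\le C_1$, and define $t_0:=1/(64C_1)$. Given $0<t\le t_0$, put $L:=\lfloor t_0/t\rfloor$ and $\ell:=1/(32L)$, so that $2C_1t\le\ell\le4C_1t$. Divide $\Omega$ into $L^d$ equal cubes $Q$ with centers $x_Q$. For signs $\sigma_Q=\pm1$, define
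\begin{gather}
u(x):=\frac12\sum_Q\sigma_Q\,\chi_{G_{\nu,s}}\Big(\frac{x-x_Q}\ell\Big),\qquad z(x):=\sum_Q\sigma_Q\,z_\nu\Big(\frac{x-x_Q}\ell\Big),\notag\\
f:=u+t\Div z.\label{data}
\end{gather}
Then $\|f\|_{L_\infty}\le1$ and $\int_\Omega u\Div z~dx=|u|_{\BV}$. Expanding the square shows that, for every $U\in\BV(\Omega)\cap L_2(\Omega)$,
\begin{equation}\label{identity}
T(U)-T(u)=\tfrac12\|U-u\|_{L_2}^2+t\int_\Omega(|DU|+z\cdot DU).
\end{equation}
The measure in the last integral is nonnegative. Therefore $u=u_t$.

\begin{example}\label{ex:cubes}
Let $D_n$ be the partition into dyadic cubes of side $2^{-n}$, and let $f$ be given by (\ref{data}) with $\nu=(1,\dotsc,1)/\sqrt d$. Then $\liminf_{n}K_{D_n}(f,t)>K(f,t)$.
\end{example}
\begin{proof}
Let $U_n:=u_{t,D_n}$ and $B:=B(x_Q,3\ell)$ for some $Q$. The jumps of $U_n$ have coordinate normals, so $|DU_n|+z\cdot DU_n\ge(1-d^{-1/2})|DU_n|$ on $B$. If $T(U_n)\to T(u)$ along a subsequence, then (\ref{identity}) gives $U_n\to u$ in $L_2$ and $|DU_n|(B)\to0$. This is impossible, since $u$ is not constant on $B$.
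\end{proof}
\begin{remark}
In \cite{Wang} the datum is also replaced by its projection $f_n$ onto $V(D_n)$. This leaves the minimizer unchanged and lowers the minimum by $\frac12\|f-f_n\|^2_{L_2}$, which tends to $0$. So the example applies to that version too. Corollary \ref{cor:nested} shows that the convergence claimed there holds once $D_n$ is replaced by $\cP_n$.
\end{remark}

\begin{theorem}\label{th:lower}
There is $\eta_1=\eta_1(d)>0$ with the following property. Let $0<t\le t_0$, and let $f$ be the random datum (\ref{data}), where $\nu\in S^{d-1}$, $s\in[-1,1]$ and the signs $\sigma_Q$ are independent and uniform. Let $0<\eta\le\eta_1$ and $0<\delta\le2\eta$. If a partition $\cP$ of $\Omega$ into at most $N$ measurable sets satisfies
\[\EE\,\{K_\cP(f,t)-K(f,t)\}\le\eta,\qquad\EE\,\|u_{t,\cP}-u_t\|_{L_2}^2\le\delta,\]
then
\[tN^{1/d}\,\delta\,\eta^{(d-1)/2}\ge c.\]
\end{theorem}
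\begin{proof}
Write $U:=u_{t,\cP}$.

{\em Step 1: cells are small within most cubes $Q$.} The map $y\mapsto x_Q+\ell y$ pulls $\cP$ back to a partition $\cP_Q$ of $B_3$. Put $W_Q(y):=2\sigma_QU(x_Q+\ell y)$. By (\ref{identity}) and $\ell\le Ct$,
\begin{align*}
\sum_Q\int_{B_3}(|DW_Q|+\nu\cdot DW_Q)&\le CL^d\,\{K_\cP(f,t)-K(f,t)\},\\
\sum_Q\int_{B_3}|W_Q-\chi_{\Pi_{\nu,s}}|^2~dy&\le CL^d\,\|U-u\|_{L_2}^2.
\end{align*}
By the coarea formula, there is $\lambda\in(\frac14,\frac34)$ such that $E:=\{y\in B_3:W_Q(y)>\lambda\}$ has finite perimeter in $B_3$ and
\[\Exc(E,\nu)\le2\int_{B_3}(|DW_Q|+\nu\cdot DW_Q).\]
This set is a union of cells of $\cP_Q$, and $|E\triangle\Pi_{\nu,s}|\le16\int_{B_3}|W_Q-\chi_{\Pi_{\nu,s}}|^2$.

Let $\Gamma_Q$ be the function of Theorem \ref{th:cells} for $\cP_Q$, with parameters $C_2\eta$ and $C_2\delta$. Taking expectations above, we can choose $C_2=C_2(d)$ so that $\sum_Q\EE\,\Gamma_Q(\nu,s)\le L^d/2$. Thus $\EE\,\Gamma_Q\le1$ for at least half of the cubes. If $\eta_1$ is small, then $C_2\eta\le\eta_0$ and $C_2\delta\le\sqrt{C_2\eta}$, so Theorem \ref{th:cells} applies to these cubes. It gives sets $X_Q\subset B(x_Q,\ell/2)$. Put $X_Q:=\emptyset$ for the other cubes. Then
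\begin{equation}\label{XQ}
\sum_Q|X_Q|\ge c_1,\qquad|X_Q\cap I|\le C(t\delta\eta^{(d-1)/2})^d\quad\mbox{for all }Q\mbox{ and }I\in\cP,
\end{equation}
where $c_1=c_1(d)>0$.

{\em Step 2: cells cannot be shared between cubes.} Put $m_{I,Q}:=|I\cap B(x_Q,\ell/2)|$ and $m_I:=\sum_Qm_{I,Q}$, and ignore the cells with $m_I=0$. The event $s>1/2$ has probability $1/4$. On this event, $u=\sigma_Q/2$ on $B(x_Q,\ell/2)$. Minimizing over the value of $U$ on each cell then gives
\[4\|U-u\|_{L_2}^2\ge\sum_I\Big\{m_I-\frac1{m_I}\Big(\sum_Q\sigma_Qm_{I,Q}\Big)^2\Big\}.\]
The mean of $(\sum_Q\sigma_Qm_{I,Q})^2$ over the signs is $\sum_Qm_{I,Q}^2\le m_I\max_Qm_{I,Q}$. Therefore
\begin{equation}\label{home}
\sum_I\big(m_I-\max_Qm_{I,Q}\big)\le16\delta.
\end{equation}
For each cell $I$, use (\ref{XQ}) in one cube where $m_{I,Q}$ is largest, and use $|X_Q\cap I|\le m_{I,Q}$ in all the others. By (\ref{home}),
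\[c_1\le\sum_I\sum_Q|X_Q\cap I|\le CN(t\delta\eta^{(d-1)/2})^d+16\delta.\]
If $\eta_1\le c_1/64$, the last term is at most $c_1/2$, and the theorem follows.
\end{proof}

\section{The Optimal Rate for $(X,Y)=(L_2(\Omega),\BV(\Omega))$}
We now combine the last two sections. Recall that $\Omega=(0,1)^d$, and put
\[q:=\min\{1,\,(tN^{1/d})^{-1}\}.\]

\begin{theorem}\label{th:main}
Let $d\ge2$, $0<t\le t_0(d)$ and $N\ge1$. Then
\[c\,q^{2/(d+1)}\le\inf_{\#\cP\le N}~\sup_{\|f\|_{L_\infty}\le1}~\{K_\cP(f,t)-K(f,t)\}\le C\,q^{2/(d+1)},\]
where the infimum is taken over all measurable partitions of $\Omega$.
\end{theorem}
\begin{proof}
We always have $K(f,t)\le K_\cP(f,t)\le T(0)\le1/2$. This gives the upper bound when $tN^{1/d}<2C_0$. Otherwise, take
\[L:=\lceil1/t\rceil,\qquad m:=\big\lfloor(tN^{1/d}/(2C_0))^{1/(d+1)}\big\rfloor.\]
Then $\#\cP(m,L)\le N$ by (\ref{count}), and Theorem \ref{th:upper} bounds the error by $Cm^{-2}\le Cq^{2/(d+1)}$.

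For the lower bound, fix $\cP$ and let $\eta>0$ be any upper bound for the expected error on the random datum of Theorem \ref{th:lower}. By (\ref{strong}) we may take $\delta=2\eta$ in that theorem. So either $\eta>\eta_1$ or $tN^{1/d}\eta^{(d+1)/2}\ge c$. In both cases $\eta\ge cq^{2/(d+1)}$.
\end{proof}
\begin{remark}
The lower bound was proved for the mean error over one distribution of data, which does not depend on $\cP$. By Fubini's theorem it also holds for the expected error of a random partition with at most $N$ cells, chosen independently of $f$. It does not cover partitions adapted to $f$. Nor does it cover methods that replace $|\cdot|_{\BV}$ by another discrete functional, such as the Crouzeix-Raviart method studied in \cite{BK}.
\end{remark}

\begin{theorem}\label{th:L2}
Under the assumptions of Theorem \ref{th:main},
\[c\,q^{2/(d+3)}\le\inf_{\#\cP\le N}~\sup_{\|f\|_{L_\infty}\le1}~\|u_{t,\cP}-u_t\|_{L_2}\le C\,q^{1/(d+1)}.\]
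\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{th:main} and (\ref{strong}).

For the lower bound, fix $\cP$ and let $\gamma>0$ bound the $L_2$ error for all $\|f\|_{L_\infty}\le1$. The functions $K(\cdot,t)$ and $K_\cP(\cdot,t)$ are Moreau envelopes of proper, convex, lower semi-continuous functionals on $L_2$. They are therefore continuously differentiable, with gradients $f-u_t(f)$ and $f-u_{t,\cP}(f)$. Both vanish at $f=0$. Hence, for $\|f\|_{L_\infty}\le1$,
\[K_\cP(f,t)-K(f,t)=\int_0^1\langle u_t(\lambda f)-u_{t,\cP}(\lambda f),f\rangle~d\lambda\le\gamma.\]
If $\gamma>\min\{1,\eta_1\}$ there is nothing to prove. Otherwise Theorem \ref{th:lower} applies with $\eta=\gamma$ and $\delta=\gamma^2$, and gives $tN^{1/d}\gamma^{(d+3)/2}\ge c$.
\end{proof}
\begin{remark}
For $\|f\|_{L_\infty}\le1$ we have $|u_t|\le1$ and $|u_t|_{\BV}\le1/(2t)$. So the averages of $u_t$ over a uniform grid of at most $N$ cubes approximate it in $L_2$ within $Cq^{1/2}$. Since $2/(d+3)<1/2$, no choice of partitions lets the scheme (\ref{KP}) reach this rate in the worst case. The two exponents in Theorem \ref{th:L2} differ, and we have not determined the optimal one. We also do not know whether shape-regular meshes can attain the rate of Theorem \ref{th:main}.
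\end{remark}

\end{document}
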